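# Normalizing Training-Free Metrics: Normal Scores Attain the Minimax Precision Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free neural architecture search often ranks $N$ architectures by a weighted sum of $M$ cheap metrics and trains the top $T$. The metrics must first be normalized, and normalizations that preserve every individual ranking can give very different sums. We determine how much Precision@$T$ a normalization can guarantee when the metrics are independent, or have any nondegenerate Gaussian copula, and performance is an arbitrary monotone function of them. Let $L=\ln(N/T)$. Up to powers of $\ln L$, *(a)* the best guarantee of a task-independent normalization is $L^{-(M-1)/2}$. Normal scores attain it, and no ensemble of bounded VC dimension does better. The rank-based normalizations in current use guarantee only its square. *(b)* If the normalization can be tuned to the task, the best guarantee is $L^{-(M-2)/2}$, and tuning a single metric suffices. The guarantees extend to noisy tasks, and both rates hold for finite pools.

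## 1 Introduction

No single training-free metric predicts performance well on all tasks, so recent methods for *neural architecture search* (NAS) combine several. RoBoT (He et al., 2024) optimizes the weights of a linear combination and trains the architectures it ranks highest. Its analysis is expressed through $\rho_T^*$, the largest Precision@$T$ that any weight vector achieves. The size of $\rho_T^*$ is left unknown.

An ablation in that paper shows that the normalization of the metrics matters. Replacing their values by uniformly or normally distributed values in the same order changes the search results, although no metric's rank correlation changes. The authors suggest that the choice of values has unused potential. We ask which values should be used, and how large that potential is.

We first show that the common normalizations have weak worst-case guarantees (Section 3). We then prove that normal scores achieve the optimal exponent, even among nonlinear ensembles (Section 4.1). Next we show that tuning the values to the task improves the exponent by exactly $1/2$ (Section 4.2). Finally, we transfer these results to finite pools and discuss their scope (Section 5). To our knowledge, they are the first bounds on the size of $\rho_T^*$.

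## 2 Related Work

**Combining training-free metrics.** He et al. (2024) prove that a linear combination generically improves Pearson correlation. That result neither quantifies the gain nor addresses the top of the ranking. RoBoT uses min–max normalization, and TE-NAS adds ranks (Chen et al., 2021). AZ-NAS (Lee & Ham, 2024) and CoRA-NAS (Yang et al., 2026) add log-percentiles. We analyze all three normalizations, granting each the best weights for the task.

**Optimal scores.** The closest earlier question is that of Abelson & Tukey (1963), who choose scores for one ordered variable to maximize worst-case Pearson correlation. Normal scores are classically efficient for location tests (Chernoff & Savage, 1958), and Lipták (1958) used their weighted sums to combine $p$-values. Fisher's sum of logarithms is Bahadur optimal for combining independent tests (Littell & Folks, 1971). Our criterion is instead the overlap of two rare sets of equal size, and under it Fisher's scores are suboptimal.

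**Geometry of monotone sets.** A Gaussian sample has order $(\ln N)^{(M-1)/2}$ convex hull vertices (Raynaud, 1970). A sample with independent coordinates has order $(\ln N)^{M-1}$ maxima (Barndorff-Nielsen & Sobel, 1966). These counts motivate our arguments but do not bound precision. Our hard tasks are random unions of orthants, a continuous relative of the random monotone formulas of Talagrand (1996) and Blum et al. (1998).

## 3 Observations and Motivations

**Metrics.** Draw an architecture at random, and let its $M\ge2$ metrics have continuous distribution functions $F_i$. The *normal score* of metric $\mathcal M_i$ is $x_i=\Phi^{-1}(F_i(\mathcal M_i))$, and its tail probability is $v_i=1-\Phi(x_i)$. We assume that $x$ has law $\mu=N(0,\Sigma)$ for a nonsingular correlation matrix $\Sigma$. The case $\Sigma=I$ covers independent metrics with arbitrary marginals, where the model favors no particular scale.

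Write $p=T/N$ and $L=\ln(1/p)$. Constants $c,C>0$ depend only on $M$ and $\Sigma$. All statements are for $p\le p_0(M,\Sigma)$, and all sets and functions are Borel.

**Tasks.** A *monotone task* is a coordinatewise nondecreasing function $\eta:\mathbb R^M\to[0,1]$ with $\int\eta\,d\mu=p$. Here $\eta(x)$ is the probability that an architecture with scores $x$ lies in the true top fraction $p$. The task is *noiseless* if $\eta=1_S$. Then $S$ is an *up-set*: $x\in S$ and $y\ge x$ imply $y\in S$.

**Ensembles.** We identify an ensemble method with the family $\mathcal H$ of shortlists it can produce. Its best precision on a task, and its worst-case precision, are
$$
\rho_p(\mathcal H,\eta)=\sup_{H\in\mathcal H,\ \mu(H)\le p}\frac1p\int_H\eta\,d\mu,
\qquad
V_p(\mathcal H)=\inf_{S\text{ up-set},\ \mu(S)=p}\rho_p(\mathcal H,1_S).
$$
Let $\rho^{\rm opt}(\eta)$ be the best precision over all sets. It equals $1$ on noiseless tasks.

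A *normalization* is a tuple $\phi$ of strictly increasing functions $\phi_i:\mathbb R\to\mathbb R$. Its shortlists are
$$
\mathcal H_\phi=\Big\{\{x:\textstyle\sum_iw_i\phi_i(x_i)>b\}:\ w\in\mathbb R^M,\ b\in\mathbb R\Big\}.
$$
Thus $\rho_p(\mathcal H_\phi,\eta)$ is the population version of $\rho_T^*$. Affine rescaling, including min–max normalization, leaves $\mathcal H_\phi$ unchanged.

The common choices are already weak for independent metrics (proof in Appendix A.1).

**Proposition 1.** *Let $\Sigma=I$.*

*(a) The family of single-metric shortlists has $V_p\asymp p^{1-1/M}$. So does $\mathcal H_\phi$ for the heavy-tailed raw values $\phi_i=1/v_i$.*

*(b) For uniform scores $\phi_i=1-v_i$ and log-percentiles $\phi_i=\ln(1-v_i)$,*
$$cL^{-(M-1)}\le V_p(\mathcal H_\phi)\le CL^{-(M-1)}(\ln L)^{M-1}.$$

*(c) The upper bound in (b) also holds for Fisher's scores $\phi_i=-\ln v_i$.*

So a poor normalization can erase the entire worst-case benefit of combining metrics. This raises **RQ1**: *Which normalization, fixed before the task is known, guarantees the highest precision?*

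Raw values might also happen to suit a task, or the values might be learned along with the weights. Hence **RQ2**: *How much more can be guaranteed by choosing the best values for each task?* Table 1 summarizes the answers.

**Table 1.** Worst-case precision, up to constants and powers of $\ln L$. The first two rows assume independent metrics.

| Ensemble, with the best weights for the task | Precision |
|---|---|
| Single metric, or min–max of heavy-tailed values | $p^{1-1/M}$ |
| Uniform scores or log-percentiles | $L^{-(M-1)}$ |
| Normal scores | $L^{-(M-1)/2}$ |
| Best fixed ensemble of bounded VC dimension | $L^{-(M-1)/2}$ |
| Best normalization for each task | $L^{-(M-2)/2}$ |

## 4 Our Methodology

### 4.1 Normalizing without Knowing the Task

We use normal scores, $\phi_i(x_i)=x_i$. They require only the ranks, and leave the rest of a method such as RoBoT unchanged.

**Theorem 1.** *There is a task-independent set $W$ of at most $CL^{(M-1)/2}$ nonnegative weight vectors with the following property. For every monotone task $\eta$, some $H=\{w\cdot x>b\}$ with $w\in W$ satisfies $\mu(H)\le p$ and*
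$$
\frac1p\int_H\eta\,d\mu\ \ge\ c\,L^{-(M-1)/2}\,\rho^{\rm opt}(\eta).
$$

The proof is in Appendix A.2. The intuition is a balance. Rare up-sets can concentrate in about $L^{M-1}$ essentially different places, one for each way of dividing the rarity $L$ among the metrics. A narrow shortlist misses most of a dispersed task, while a broad one is diluted on a concentrated task. A Gaussian halfspace covers about $L^{(M-1)/2}$ places, which equalizes the two losses.

No other choice improves the exponent, even if linearity is abandoned (proof in Appendix A.3).

**Theorem 2.** *Every family $\mathcal H$ of VC dimension at most $d$, with $d\ge1$, satisfies*
$$
V_p(\mathcal H)\le C\sqrt d\;L^{-(M-1)/2}(\ln L)^{M/2}.
$$

Every $\mathcal H_\phi$ has VC dimension at most $M+1$, even if $\phi$ is designed with knowledge of $p$ and $\Sigma$. Theorems 1 and 2 therefore answer **RQ1**:
$$\sup_\phi V_p(\mathcal H_\phi)=L^{-(M-1)/2+o(1)},$$
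and normal scores attain this rate.

### 4.2 Tuning the Normalization to the Task

Now let $\mathcal H_{\rm all}=\bigcup_\phi\mathcal H_\phi$. This family has infinite VC dimension, so Theorem 2 does not apply directly. Its worst-case advantage is nevertheless limited (proofs in Appendices A.2 and A.4).

**Theorem 3.** *(a) For every monotone task $\eta$, there are a strictly increasing $\phi_1$ and weights $w_i\ge0$ such that $H=\{\phi_1(x_1)+\sum_{i\ge2}w_ix_i>0\}$ satisfies $\mu(H)\le p$ and*
$$
\frac1p\int_H\eta\,d\mu\ \ge\ c\,L^{-(M-2)/2}\,\rho^{\rm opt}(\eta).
$$

*(b) Conversely, $V_p(\mathcal H_{\rm all})\le CL^{-(M-2)/2}(\ln L)^{M/2}$.*

This answers **RQ2**. Complete freedom over the values gains a factor $L^{1/2+o(1)}$, whatever the number of metrics. Tuning one metric achieves this gain, and tuning the other $M-1$ does not improve the exponent.

## 5 Discussion and Theoretical Analyses

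### 5.1 Precision on a Finite Pool

Draw $N$ architectures independently from $\mu$. Call a performance function $f$ on this pool *monotone* if its values are distinct and respect the coordinatewise order. Precision@$T$ is the fraction of a score's top $T$ architectures that are also in the top $T$ of $f$. Let $\rho_T^*(\phi,f)$ be its maximum over weight vectors that produce no ties.

The *empirical normal score* of ascending rank $r$ is $\Phi^{-1}(r/(N+1))$. Denote this normalization by $\hat\phi$.

**Theorem 4.** *Suppose $T\ge L^{2M+3}$. With probability at least $1-C/L$ over the pool, all of the following hold.*

*(a) Every monotone $f$ has $\rho_T^*(\hat\phi,f)\ge cL^{-(M-1)/2}$, and has $\rho_T^*(\phi,f)\ge cL^{-(M-2)/2}$ for some $\phi$.*

*(b) For every $\phi$, possibly depending on the pool, some monotone $f$ has $\rho_T^*(\phi,f)\le CL^{-(M-1)/2}(\ln L)^{M/2}$.*

*(c) Some monotone $f$ has $\rho_T^*(\phi,f)\le CL^{-(M-2)/2}(\ln L)^{M/2}$ for every $\phi$.*

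The proof is in Appendix A.5. In particular, a budget polylogarithmic in $N$ is enough for these rates to apply.

### 5.2 Discussion of the Assumptions

**Influence of signs.** Negating coordinates preserves the model. With signed weights, Theorem 1 therefore also covers tasks that decrease in an unknown subset of the metrics.

**Influence of dependence.** Some assumption on the joint law is needed, because monotonicity says nothing if no two architectures are comparable. It need not be a Gaussian copula. Suppose each metric is stochastically increasing in the preceding ones, with continuous conditional distributions. The conditional normal scores (Rosenblatt, 1952) are then independent, and the metrics are nondecreasing functions of them. Theorem 1 applies to these scores with $\Sigma=I$.

**Influence of $N/T$.** The rates are asymptotic in $N/T$ with $M$ fixed, and we have not optimized the constants. They do not predict results on small benchmarks, where He et al. (2024) found min–max normalization best. They also describe what the best weights achieve, and do not bound the cost of finding those weights.

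## 6 Conclusion

For monotone tasks, the worst-case precision of a linear combination decays in $\ln(N/T)$ with exponent $M-1$ under uniform scores and $(M-1)/2$ under normal scores. The second exponent is optimal for fixed ensembles of bounded VC dimension. Task-specific values reduce it to $(M-2)/2$ and no further. A factor $(\ln L)^{M/2}$ remains between our upper and lower bounds, and the case of growing $M$ is open.

## Appendix A: Proofs

Write $m=M-1$, $t=\sqrt L$ and $g(x)=\Sigma^{-1}x$. The density $\gamma$ of $\mu$ satisfies
$$
\gamma(x+u)=\gamma(x)\exp\big(-g(x)\cdot u-\tfrac12u^\top\Sigma^{-1}u\big).\tag{1}
$$
An up-set can be shrunk to an up-set of any smaller measure by intersecting it with some $\{x_1>b\}$.

We use the following standard results.

- **Gaussian isoperimetry** (Borell, 1975). If $\nu=N(0,\Lambda)$ and $B'$ contains the open $r$-neighborhood of $B$, then $\Phi^{-1}(\nu(B'))\ge\Phi^{-1}(\nu(B))+r\|\Lambda\|^{-1/2}$.
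- **VC bounds.** A family of VC dimension $d$ has at most $(n+1)^d$ traces on $n$ points (Sauer, 1972). The sets $\{h>0\}$, for $h$ in a $d$-dimensional linear space of functions, have VC dimension at most $d$.
- **Loomis & Whitney (1949).** A subset of $\mathbb R^M$ of volume $a$ has a projection onto a coordinate hyperplane of volume at least $a^{1-1/M}$.

### A.1 Proof of Proposition 1

We work with $v$, which is uniform on $[0,1]^M$. Up-sets in $x$ are downward closed in $v$.

*Removing negative weights.* Suppose $S\subset[0,1/2]^M$ and $H\in\mathcal H_\phi$ has measure at most $p$. Define $H'$ by freezing every negatively weighted coordinate at $v_i=1/2$. Then $H\cap S\subset H'$. Moreover, a point of $H'$ whose frozen coordinates are at least $1/2$ lies in $H$, so $\mu(H')\le2^Mp$. For the upper bounds it thus suffices to consider sets $H'$ with nonnegative weights and measure in $(0,2^Mp]$.

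**(a)** For the upper bound, take $S=[0,p^{1/M}]^M$ and $H'=\{\sum_iw_i/v_i>b\}$. Since $H'\supset\{v_i<w_i/b\}$, we have $w_i/b\le2^Mp$. Every point of $H'$ therefore has a coordinate below $M2^Mp$. Hence $\mu(H'\cap S)\le M^22^Mp\cdot p^{1-1/M}$.

For the lower bound, let $S$ be any noiseless task and $S'=S\cap(p,1]^M$. If $\mu(S')<p/2$, some slab $\{v_i\le p\}$ has precision at least $1/(2M)$. Otherwise a projection of $S'$ has volume at least $(p/2)^{1-1/M}$. The product of that projection with $[0,p]$ lies in $S$, so the corresponding slab has at least this precision. Single-metric shortlists belong to every $\mathcal H_\phi$, so both claims follow.

**(b)** In both cases $\phi_i$ is a constant minus $\psi(v_i)$, where $\psi$ is convex and increasing with $\psi(0)=0$. Recall that
$$
F(q):=\Pr\Big[\prod_iv_i\le q\Big]=q\sum_{j=0}^m\frac{\ln^j(1/q)}{j!}.
$$

For the lower bound, $F(cpL^{-m})<p$ when $c$ is small. So any task $S$ contains a box $\prod_i[0,\beta_i]$ of volume $cpL^{-m}$ with all $\beta_i<1$. The shortlist $\{\sum_i\psi(v_i)/\psi(\beta_i)<1\}$ lies in this box. By convexity it contains $\prod_i[0,\beta_i/M)$, which proves the bound.

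For the upper bound, take $S=\{v\in[0,1/2]^M:\prod_iv_i\le q\}$ of measure $p$, so that $q\asymp pL^{-m}$. The set $H'=\{\sum_iw_i\psi(v_i)<b\}$ lies in the box with sides $\beta_i=\sup\{z<1:w_i\psi(z)<b\}$, and contains $\prod_i[0,\beta_i/M)$. It therefore lies in a box anchored at $0$ of volume $a=(2M)^Mp$. This gives $\mu(H'\cap S)\le aF(q/a)\le Cq(\ln L)^m$.

**(c)** The variables $a_i=-\ln v_i$ are independent standard exponentials. Take $S=\{a:a_i\ge L/M\text{ for all }i\}$ and $H'=\{w\cdot a>b\}$. We may assume $w_1=\max_iw_i=1$, which gives $b\ge L-M$.

Put $\epsilon=1-\min_iw_i$ and $r=\min\{L/(2M),1/\epsilon\}$. Integrating over $a_2,\dots,a_M\in[0,r]$ gives $\mu(H')\ge e^{-b-m}r^m$. Hence $b\ge L+m\ln r-C$.

Conditionally on $S$, we have $a_i=L/M+E_i$ with independent standard exponentials $E_i$. So $w\cdot a\le L-\epsilon L/M+\sum_iE_i$, and membership in $H'$ requires
$$
\sum_iE_i>\epsilon L/M+m\ln r-C\ge m\ln L-C'.
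$$
This event has probability at most $CL^{-m}(\ln L)^m$. ∎

### A.2 Proofs of Theorem 1 and Theorem 3(a)

For $k\in\{1,2\}$, fix a $1/t$-net $W_k$ of the nonnegative unit vectors in $\mathbb R^{M-k+1}$, with $|W_k|\le Ct^{M-k}$. For $w\in W_k$, define
$$
\pi x=w\cdot x\quad(k=1),\qquad \pi x=\big(x_1,\ w\cdot(x_2,\dots,x_M)\big)\quad(k=2).
$$
The matrix $\pi$ has nonnegative entries and orthonormal rows.

**Lemma 1.** *For every monotone task $\eta$, there are $w\in W_k$ and an open up-set $G\subset\mathbb R^k$ such that*
$$
\mu(\pi^{-1}G)\le p/2,\qquad\int_{\pi^{-1}G}\eta\,d\mu\ge c\,\rho^{\rm opt}(\eta)\,p\,t^{-(M-k)}.
$$

*Proof.* Write $\rho=\rho^{\rm opt}(\eta)$, and note that $\rho\ge p$. The optimum is attained by a superlevel set of $\eta$ with ties broken by $x_1$. This is an up-set $S$ of measure $p$. The function $\xi=\eta\,1_S\,1\{\eta\ge\rho/2\}$ is nondecreasing, and
$$\rho p/2\le\int\xi\,d\mu\le\rho p.$$

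*Step 1: typical points.* Let $e_i$ be the $i$th basis vector. By (1) and monotonicity,
$$
\int e^{-g_i}\xi\,d\mu\le C\int\xi(x)\gamma(x+e_i)\,dx\le C\int\xi\,d\mu.
$$
Also $\mu(|g|>C_0t)\le p^2/8$ for a large constant $C_0$. By Markov's inequality, after enlarging $C_0$, the set
$$
A_0=\{x:\ \xi(x)>0,\ |g(x)|\le C_0t,\ g_i(x)\ge-C_0\text{ for all }i\}
$$
satisfies $\int_{A_0}\xi\,d\mu\ge\rho p/4$.

*Step 2: choosing the weights.* For $x\in A_0$, the vector $(g_k(x),\dots,g_M(x))$ is within distance $C$ of its positive part, which has norm at most $C_0t$. It is therefore within distance $C$ of the line through some $w\in W_k$. By pigeonhole, for some $w\in W_k$ the set
$$A=\{x\in A_0:\operatorname{dist}(g(x),\operatorname{range}\pi^\top)\le C\}$$
satisfies
$$
\int_A\xi\,d\mu\ge c\rho p\,t^{-(M-k)}.\tag{2}
$$

Let $\Lambda=\pi\Sigma\pi^\top$, whose eigenvalues lie in $[c,C]$, and let $\nu=N(0,\Lambda)$ be the law of $\pi x$. The conditional mean given $\pi x=z$ is $\bar x(z)=\Sigma\pi^\top\Lambda^{-1}z$.

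For $x\in A$, write $g(x)=\pi^\top\lambda+r$ with $\lambda=\pi g(x)\ge-C\mathbf 1$ and $|r|\le C$. Then $x=\Sigma\pi^\top\lambda+\Sigma r$ and $\Lambda^{-1}\pi x=\lambda+\Lambda^{-1}\pi\Sigma r$. Consequently,
$$
\Lambda^{-1}\pi x\ge-C\mathbf 1,\qquad|x-\bar x(\pi x)|\le C\qquad(x\in A).\tag{3}
$$

*Step 3: a family of shortlists.* Put $h=\pi\mathbf 1$, whose coordinates lie in $[1,\sqrt M]$. For $\tau\in[1/t,1]$, define the open sets
$$
D_\tau=\pi(A)+\tau h+(0,2)^k,\qquad G_\tau=\pi(A)+\tau h+(0,\infty)^k.
$$
By (3), $\Lambda^{-1}z\ge-C\mathbf 1$ on $D_\tau$. The analogue of (1) for $\nu$ gives $\nu(D_\tau+j)\le e^{C|j|-c|j|^2}\nu(D_\tau)$ for $j\in\mathbb Z_{\ge0}^k$. These translates cover $G_\tau$, so $\nu(G_\tau)\le C\nu(D_\tau)$.

Each $z\in D_\tau$ equals $\pi y$ for some $y=x+\tau\mathbf 1+\pi^\top u$ with $x\in A$ and $u\in(0,2)^k$. Every point within distance $1/t$ of $y$ dominates $x$, so $\xi\ge\rho/2$ on that ball.

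By (3), $|y-\bar x(z)|\le C$. On the $(M-k)$-dimensional fiber $\pi^{-1}(z)$, the conditional density at $\bar x(z)+u'$ is proportional to $\exp(-u'^\top\Sigma^{-1}u'/2)$. So the ball has conditional probability at least $ct^{-(M-k)}$. Integrating over $z\in D_\tau$ gives
$$
\int_{\pi^{-1}G_\tau}\xi\,d\mu\ge c\rho\,t^{-(M-k)}\,\nu(G_\tau).\tag{4}
$$

*Step 4: meeting the budget.* Suppose first that $\nu(G_{1/t})\le p/2$. The set $\pi^{-1}G_{1/t}$ contains $A+(2/t)\mathbf 1$. Translating $A$ in this way does not decrease $\xi$, and by (1) it decreases $\gamma$ by at most a constant factor. So (2) proves the lemma with $G=G_{1/t}$.

Otherwise $\nu(G_{1/t})>p/2$. Since $\int\xi\,d\mu\le\rho p$, inequality (4) gives $\nu(G_{1/t})\le Cpt^M$. Thus $\nu(G_{1/t})=\Phi(-a)$ for some $a\ge t$. The set $G_{1/t}$ contains the $1/2$-neighborhood of $G_1$, so isoperimetry yields
$$
\nu(G_1)\le\Phi(-a-c)\le e^{-ca}\Phi(-a)\le Ce^{-ct}t^Mp<p/2.
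$$
By continuity, $\nu(G_\tau)=p/2$ for some $\tau$, and (4) proves the lemma with $G=G_\tau$. ∎

**Proof of Theorem 1.** Take $k=1$ and $W=W_1$. The set $G$ is an open half-line. ∎

**Proof of Theorem 3(a).** Take $k=2$, and write $G=\{z:z_2>\beta(z_1)\}$ for a nonincreasing $\beta:\mathbb R\to[-\infty,\infty]$. The functions
$$\phi^{(n)}(z)=z/n-\max\{-n,\min\{n,\beta(z)\}\}$$
are strictly increasing. The indicators of $\{z_2+\phi^{(n)}(z_1)>0\}$ converge to $1_G$ almost everywhere. For large $n$, the resulting shortlist has measure at most $p$ and retains half of the integral in Lemma 1. ∎

### A.3 Proof of Theorem 2

We need a standard consequence of offset symmetrization (cf. Liang et al., 2015).

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal H$ be a countable family of VC dimension at most $d$, with $\Pr[Z_1\in H]\le a$ for all $H\in\mathcal H$. Then*
$$\mathbb E\sup_{H\in\mathcal H}\sum_j1_H(Z_j)\le3na+2d\ln(2n+1).$$

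*Proof.* Take an independent copy $(Z_j')$, and write $h_j=1_H(Z_j)$ and $h_j'=1_H(Z_j')$. By Jensen's inequality, the left side is at most $3na+\mathbb E\sup_H\sum_j(h_j-3h_j')$. Swapping each pair at random replaces the sum by
$$Y_H=\sum_j\big[2\epsilon_j(h_j-h_j')-(h_j+h_j')\big],$$
where the $\epsilon_j$ are independent signs. Given the samples,
$$\mathbb E\,e^{Y_H/2}=\prod_j\cosh(h_j-h_j')\,e^{-(h_j+h_j')/2}\le1.$$
There are at most $(2n+1)^d$ traces, so $\mathbb E\sup_HY_H\le2d\ln(2n+1)$. ∎

**Proof of Theorem 2.** Discard the members of $\mathcal H$ of measure above $p$. Since $L^1(\mu)$ is separable, we may pass to a countable dense subfamily.

*Random orthants.* Fix a spherical cap $U$ of unit vectors on which $\Sigma^{-1/2}\theta\ge c_0\mathbf 1$, for a constant $c_0\in(0,1]$. A small cap around the direction of $\Sigma^{1/2}\mathbf 1$ will do. Set $s=(M/c_0)\ln L$.

The theorem is trivial if $ds^M\ge L^m$. Otherwise put
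$$
n=\big\lceil(dL^m/s^{m-1})^{1/2}\big\rceil\le2(L/s)^m.
$$

For a radius $R\ge1$, let $y=R\Sigma^{1/2}\theta$ with $\theta$ uniform on $U$. Every coordinate of $g(y)$ lies in $[c_0R,CR]$. Define
$$
K_y=y+[0,1/R]^M\ \subset\ B_y=y+[0,s/R]^M\ \subset\ Q_y=y+[0,\infty)^M.
$$
With $q=e^{-R^2/2}R^{-M}$, identity (1) gives
$$
\mu(K_y)\ge c_1q,\qquad\mu(Q_y)\le Cq,\qquad\mu(Q_y\setminus B_y)\le Ce^{-c_0s}q=CL^{-M}q.\tag{5}
$$

Choose $R$ so that $c_1nq=2p$. Then $R^2\asymp L$. A ball of radius $\varepsilon$ meets the unit sphere in area at most $C\varepsilon^m$. Hence, for every $z$ and $r>0$,
$$
\Pr[\,|y-z|_\infty\le r/R\,]\le C(r/L)^m.\tag{6}
$$
Draw $y_1,\dots,y_n$ independently in this way, and let $S'=\bigcup_jQ_{y_j}$.

*The union is large.* By (6), the expected number of cubes $K_{y_j}$ that meet another such cube is at most $Cn^2L^{-m}\le n/8$. So with probability at least $3/4$, at least $n/2$ cubes are isolated. In that case $\mu(S')\ge nc_1q/2=p$.

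*Every shortlist meets little of it.* Given the $y_j$, draw $Z_j$ independently from $\mu$ conditioned on $B_{y_j}$. Unconditionally, the $Z_j$ are i.i.d. By (5) and (6), each $H\in\mathcal H$ satisfies
$$
\Pr[Z_1\in H]\le\frac1{c_1q}\int_H\Pr[x\in B_y]\,d\mu(x)\le Cn(s/L)^m.
$$
Also $\mu(H\cap B_{y_j})\le Cq\Pr[Z_j\in H\mid y_j]$. Jensen's inequality, Lemma 2 and the last bound in (5) now give
$$
\mathbb E\sup_H\frac{\mu(H\cap S')}p\le C\Big(n(s/L)^m+\frac{ds}n+L^{-M}\Big)\le C\Big(\frac{ds^M}{L^m}\Big)^{1/2}.
$$
With probability at least $1/2$, the supremum is at most twice this bound. Some outcome therefore has both properties. Shrinking $S'$ to measure $p$ completes the proof. ∎

### A.4 Proof of Theorem 3(b)

We round to a grid, a standard device for monotone sets (see, e.g., Harms & Yoshida, 2022). A *cell* is a set $\prod_i[j_i/t,(j_i+1)/t)$ with $j\in\mathbb Z^M$. Let $\ell=\lceil2L\rceil$ and $\Omega=[-\ell/t,\ell/t)^M$, so that $\mu(\Omega^c)\le Mp^2$. By (1), translating a subset of $\Omega$ by a vector of length $O(1/t)$ changes its measure by at most a constant factor.

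Call $B$ *unate*, with signs $\sigma\in\{\pm1\}^M$, if it becomes an up-set after each coordinate $x_i$ is multiplied by $\sigma_i$. Every member of $\mathcal H_{\rm all}$ is unate. Let $B^+$ be the union of the cells in $\Omega$ whose corner furthest in direction $\sigma$ belongs to $B$, and let $B^-=B^++\sigma/t$.

**Lemma 3.** *Every unate $B$ satisfies*
$$B\cap\Omega\subset B^+,\qquad B^-\subset B,\qquad\mu(B^+)\le C\mu(B^-).$$
*The family $\{H^+:H\in\mathcal H_\phi\}$ has VC dimension at most $2M+1$. The family $\{H^+:H\in\mathcal H_{\rm all}\}$ has VC dimension at most $CL$.*

*Proof.* In the order given by $\sigma$, the chosen corner lies above its own cell and below the translated cell. This gives the inclusions, and the translation bound gives the inequality.

On $\Omega$, the set $H^+$ is defined by $\sum_iw_i\phi_i(\tilde x_i)>b$, where $\tilde x_i$ is the upper or lower endpoint of the grid interval containing $x_i$. For fixed $\phi$, these scores and the constants lie in a linear space of dimension at most $2M+1$. For arbitrary $\phi$, they lie in the span of the $2M\ell$ indicators of coordinate grid intervals. ∎

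**Proof of Theorem 3(b).** There is a constant $K\ge1$ such that $\mu(H)\le p$ implies $\mu(H^+)\le Kp$. Apply Theorem 2, with $Kp$ in place of $p$ and $d\le CL$, to the rounded family. Shrink the resulting up-set to an up-set $S$ of measure $p$. Every $H\in\mathcal H_{\rm all}$ of measure at most $p$ then satisfies
$$
\mu(H\cap S)\le\mu(H^+\cap S)+Mp^2\le Cp\,L^{-(M-2)/2}(\ln L)^{M/2}.\qquad∎
$$

### A.5 Proof of Theorem 4

*A good event.* Let $\mu_N$ be the empirical measure of the pool, and put $\delta=pL^{-M}$. The hyperplanes $x_i=j/t$ with $|j|\le\ell+1$ divide $\mathbb R^M$ into at most $CL^M$ half-open pieces $D$. The statistic
$$\chi^2=\sum_D\frac{(\mu_N(D)-\mu(D))^2}{\mu(D)}$$
has mean at most $CL^M/N\le C\delta/L^3$. So with probability at least $1-C/L$ we have $\chi^2\le\delta/L^2$, which we assume from now on.

By Cauchy–Schwarz, every union $B$ of pieces satisfies
$$
|\mu_N(B)-\mu(B)|\le\sqrt{\delta\mu(B)}/L\le(\delta+\mu(B))/2.\tag{7}
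$$
Apply this to $B^+$, $B^-$ and $\Omega^c$, and use Lemma 3. Every unate $B$ then satisfies
$$
\mu_N(B)\le C(\mu(B)+\delta),\qquad\mu(B)\le C(\mu_N(B)+\delta).\tag{8}
$$

*Empirical scores are accurate.* Write $u(z)=\Phi(-|z|)$, and let $z_*$ be the largest multiple of $1/t$ with $u(z_*)\ge\delta$. Then $z_*\le2t$ and $u(z_*)\le C\delta$. Call a pool point *regular* if it lies in $[-z_*,z_*)^M$. By (7), at most $C\delta N$ points are irregular.

Fix a coordinate $i$, and let $F_N(z)=\mu_N\{x_i<z\}$. For a grid value $|z|\le z_*$, applying (7) to the smaller tail gives $|F_N(z)-\Phi(z)|\le u(z)/L$. Since $|\Phi(z\pm1/t)-\Phi(z)|\ge cu(z)/t\ge u(z)/L$, we obtain
$$\Phi(z-1/t)\le F_N(z)\le\Phi(z+1/t).$$
A point with $x_i\in[z,z+1/t)$ has ascending rank $r$ with $F_N(z)\le r/(N+1)\le F_N(z+1/t)$. So the empirical normal scores $\hat x$ of a regular point satisfy $|\hat x-x|_\infty\le2/t$.

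**(a)** The upward closure of the true top $T$ points contains no other pool point. By (8), it has measure at least $cp$. Shrink it to an up-set $S$ of measure $\kappa p$, where $\kappa>0$ is a small constant.

Apply Theorem 1 with $\kappa p$ in place of $p$, obtaining $H=\{w\cdot x>b\}$ with $w\ge0$. The intersection $H\cap S$ is an up-set. By (8), it contains at least $c\kappa TL^{-m/2}$ regular points, because $\delta=o(pL^{-m/2})$.

Suppose a pool point has score $w\cdot\hat x$ at least that of one of these points. Then it is irregular or lies in $H'=H-(4/t)\mathbf 1$. We have $\mu(H')\le C\kappa p+Mp^2$. By (8), the number of such points is at most $C\kappa T+C\delta N$, which is at most $T$ for small $\kappa$.

Thus all regular points of $H\cap S$ are ranked in the top $T$, however ties are broken. A small generic perturbation of $w$ removes the ties and proves the first claim.

For the second claim, use Theorem 3(a) instead. By (8), its shortlist contains at most $T$ pool points, of which at least $c\kappa TL^{-(M-2)/2}$ lie in $S$. Ties are removed in the same way.

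**(b) and (c)** Let $\mathcal H=\mathcal H_\phi$ for (b) and $\mathcal H=\mathcal H_{\rm all}$ for (c). Every top-$T$ list is the trace of some $H\in\mathcal H$ with $\mu_N(H)=p$. By (8) and Lemma 3, $\mu(H^+)\le Kp$ for a large constant $K$.

Apply Theorem 2, with $Kp$ in place of $p$, to the rounded family. Its VC dimension is $d\le2M+1$ in (b) and $d\le CL$ in (c). This gives an up-set $S$ of measure $Kp$.

Let $S^\circ$ be the union of all cells contained in $S$. It is an up-set containing $S^-$. By Lemma 3 and (8), it contains at least $T$ pool points when $K$ is large enough.

The function $f(x)=1_{S^\circ}(x)+\Phi(x_1)$ is almost surely monotone on the pool, and its top $T$ points lie in $S^\circ$. Since $H^+\cap S^\circ$ is a union of pieces, (7) gives
$$
\mu_N(H\cap S^\circ)\le2\mu(H^+\cap S)+C\delta\le Cp\sqrt d\,L^{-(M-1)/2}(\ln L)^{M/2}.
$$
Dividing by $p$ proves both statements. ∎
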